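# Reach on time: How long monadic inductions take on infinite trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monadic induction enlarges a set round by round, transfinitely if necessary, following a monotone rule written in monadic second-order logic. We show that the exact ordinal number of rounds needed over a given regular set of infinite binary trees is computable. In particular, one can decide whether $\omega$ rounds always suffice. The proof certifies that an induction is slow by a finite labelling of the tree, and pumps such labellings with a finite game. The question comes from repeated games for populations, which run on infinite words and allow one move per round. For these games we show that the winning region is effectively $\omega B$-regular, which answers a question of Bertrand, Bouyer, Lapointe and Mascle.

## 1 Introduction

**Inductions.** A least fixed point is obtained by applying a monotone rule to the empty set until nothing changes. On an infinite structure this may take transfinitely many rounds, and their number is the *closure ordinal*. When the structure is a tree and the rule is written in monadic second-order logic (MSO), the fixed point is MSO-definable, so Rabin's theorem [14] applies to it. The speed of convergence escapes this method: the set of trees on which $\omega$ rounds suffice need not be regular.

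**Closure ordinals.** Blumensath, Otto and Weyer [3] showed that one can decide whether an MSO induction on trees closes within a uniform *finite* number of rounds. Infinite bounds have mostly been studied for the modal $\mu$-calculus. Fontaine [10] considered convergence within $\omega$ rounds, which she calls constructivity. Czarnecki [8] realised the ordinals below $\omega^2$ as closure ordinals. Milanese and Venema [12] realised those below $\omega^\omega$ in the two-way calculus.

Afshari, Barlucchi and Leigh [1] proved that countable closure ordinals are below $\omega^2$ when the induction variables occur under no other fixed point. Niwiński, Parys and Skrzypczak [13] proved a decidable dichotomy of this kind for the ranks of well-founded witnesses of MSO formulas. They compute a coarser rank exactly, but only estimate the rank itself. To our knowledge, no algorithm was known that decides whether an arbitrary MSO induction on infinite trees closes within $\omega$ rounds.

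**Games with arbitrarily many players.** In the repeated games for populations of Bertrand, Bouyer, Lapointe and Mascle [2], the set of population sizes already won grows according to a regular, monotone rule. The population wins if this set is full after $\omega$ rounds. They decide this from the empty set, using *frontiers*, which record the order in which pairs of states first appear. They then ask whether one can compute all the winning initial sets, and show that these need not form an $\omega$-regular language.

**Contributions.** Our main result determines the running time of every monadic induction on trees.

**Theorem 1.** *Given a monotone MSO formula and a regular set $L$ of labelled infinite binary trees, one can compute the supremum of the closure ordinals of the formula on the trees of $L$. The algorithm returns either the Cantor normal form of an ordinal below $\omega^\omega$, or $\omega_1$.*

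The main difficulty is to decide, for a given infinite $\alpha$, whether some tree needs more than $\alpha$ rounds. Such a tree may have to be non-regular. It must also carry infinitely many overlapping proofs of slowness, one for each approximation of $\alpha$. We show that boundedly many of these proofs suffice at each node. The starting point is the observation behind frontiers: seen from one node, a monotone process changes only boundedly often.

Theorem 1 extends to countable structures of bounded tree-width. It also computes the countable closure ordinals of the two-way $\mu$-calculus and the exact ranks of [13]. With a separate, shorter argument we answer the question of [2].

**Theorem 2.** *The winning region of an automaton-defined population game is effectively $\omega B$-regular. One can decide whether it is $\omega$-regular, and whether it is included in the winning region of another such game.*

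Several tools come from earlier work. Inductions are analysed through automata and their games in [3]. The game behind Lemma 10 and the notion of a trunk follow [15, 13], and the halting bound of Lemma 18 adapts the method of [13]. Pumping against a finite-memory strategy is used in [4]. Section 6 applies the stabilisation method for distance automata [11, 7] to frontiers.

## 2 Monadic inductions on trees

### 2.1 Notations

A *tree* is a map from $\{0,1\}^*$ to a finite alphabet. The depth of a node $u$ is $|u|$, and $T_u=u\{0,1\}^*$. Sets of nodes are treated as additional labels.

We use three classical results.

- MSO and nondeterministic parity tree automata effectively define the same sets of trees, called *regular*, and emptiness is decidable [14].
- In a parity game, each player has one positional strategy that wins from all of their winning region [9].
- Games on finite graphs with $\omega$-regular objectives are determined, with computable finite-memory winning strategies [6].

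### 2.2 Description of the setting

**Definition 3.** An *induction* is an MSO formula $\varphi(X,x)$ that is monotone in $X$. On a tree $t$ it defines
$$F(X)=X\cup\{x\mid t\models\varphi(X,x)\}.$$
Its iterates are $F^0(X)=X$, $F^{\beta+1}(X)=F(F^\beta(X))$, and $F^\lambda(X)=\bigcup_{\beta<\lambda}F^\beta(X)$ for limit $\lambda$. The *closure ordinal* on $t$ is the least $\alpha$ such that $F^\alpha(\emptyset)$ is the least fixed point.

Note that $F^{\beta+\gamma}(X)=F^\gamma(F^\beta(X))$. Lower bounds on closure ordinals are instances of the following problem.

> **StageSat**
> **Input:** Inductions with operators $F_1,\dots,F_r$, ordinals $\alpha_1,\dots,\alpha_r<\omega^\omega$, and an MSO formula $\chi(X_1,Y_1,\dots,X_r,Y_r)$.
> **Question:** Are there a tree and sets satisfying $\chi$ such that $F_j^{\alpha_j}(X_j)\subseteq Y_j$ for all $j$?

**Theorem 4.** *StageSat is decidable. Moreover, given an instance and $k\in\mathbb N$, one can decide whether the instance is positive for every $n\in\mathbb N$ when $\alpha_r$ is replaced by $\omega^k n$.*

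## 3 Running monadic inductions

### 3.1 Examples

**Example 5** (adapted from [2]). Let the leftmost branch spell a word in $0(0^*1)^\omega$. A non-root node of this branch enters $X$ if it is labelled $1$ or its successor is in $X$. The root enters once the rest of the branch is in $X$. The closure ordinal is finite if the blocks of $0$s are bounded, and is $\omega+1$ otherwise. So the supremum is $\omega+1$, although every regular tree gives a finite value.

**Example 6.** The lexicographic order on $(1^*0)^k$ is MSO-definable and has type $\omega^k$. Adding an element once all smaller ones are present takes $\omega^k$ rounds. Adding a marked node once all its marked strict descendants are present gives supremum $\omega_1$.

### 3.2 Relationship with population games

A population game [2] is given by a finite automaton whose transitions are labelled ✓, − or ✗. A *move* is an infinite path from the initial state, and we assume that one exists. A configuration is a word $w\in\{0,1\}^\omega$. A move is *playable* if $w$ is $1$ at all its ✗ positions. Playing it sets all its ✓ positions to $1$. The *winning region* is the set of words from which some sequence of moves converges to $1^\omega$.

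If all playable moves are played together in each round, the configurations are the stages of an induction. This parallel process can be faster than the game. Suppose that position $1$ requires all the others, and that each move wins only one of those. The induction then closes in two rounds, but the population loses. Section 6 therefore treats the game separately.

## 4 Deciding how fast inductions close

We fix an induction $\varphi$. We first express its rounds by local rules, then prove a pumping lemma, and then build certificates to which this lemma applies.

### 4.1 Facts: an alternative view on inductions

Take a parity automaton for $\varphi$, with states $Q$ and initial states $Q_0$. It reads a tree with a bit for $X$ and a mark for $x$.

- An *ordinary* transition $(q,a,m,q_0,q_1)$ reads an unmarked node with letter $a$ and bit $m$.
- A *marking* transition $(q,a,q_0,q_1)$ reads the marked node with bit $0$.

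By monotonicity, we may read $m=1$ as requiring the node to be in $X$, and $m=0$ as no requirement.

**Definition 7.** A *region* $R$ consists of a nonempty connected set $D$ of labelled nodes, a set $O_R\subseteq Q$, and a set $I_h\subseteq Q$ for each *hole* $h$. A hole is a child of a node of $D$ that is not in $D$. The top node of $D$ is the *root*.

A *subregion* has a smaller domain, the same letters, and its own boundary sets. For $u\in D$, the subregion $R[u,O]$ has domain $D\cap T_u$, root set $O$ and unchanged hole sets.

The *facts* of $R$ are the nodes of $D$ and the pairs $(u,{\downarrow}q)$ and $(u,{\uparrow}q)$, where $u$ is in $D$ or is a hole. The transitions for the letter of $u\in D$ give the *rules located at $u$*. An ordinary transition gives
$$(u0,{\downarrow}q_0),\ (u1,{\downarrow}q_1)\ \Rightarrow\ (u,{\downarrow}q),$$
$$(u,{\uparrow}q),\ (u(1-i),{\downarrow}q_{1-i})\ \Rightarrow\ (ui,{\uparrow}q_i)\qquad(i=0,1),$$
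each with the additional premise $u$ if $m=1$. A marking transition gives
$$(u,{\uparrow}q),\ (u0,{\downarrow}q_0),\ (u1,{\downarrow}q_1)\ \Rightarrow\ u.$$
The *axioms* are rules without premises. They conclude $(r,{\uparrow}q)$ for the root $r$ and $q\in O_R$, and $(h,{\downarrow}q)$ for a hole $h$ and $q\in I_h$.

Given $X\subseteq D$, two players play a game. At a fact with an arrow, Prover picks a rule concluding it, and Refuter picks a premise. A player who cannot move loses. At a node $u$ the play stops, and Prover wins iff $u\in X$. An infinite play eventually visits only $\downarrow$-facts, at increasing depths, and is decided by the parity condition.

A fact *holds at $X$* if Prover wins from it. Let $\mathrm{in}_R(u,X)$ and $\mathrm{out}_R(u,X)$ be the sets of $q$ for which $(u,{\downarrow}q)$, respectively $(u,{\uparrow}q)$, holds at $X$. Both are monotone in $X$ and MSO-definable. The first depends only on what lies in $T_u$, and the second only on what lies outside.

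Let $F_R(X)$ be $X$ together with every node having a marking rule whose premises hold at $X$. When $R$ is a whole tree with $O_R=Q_0$, this is $F(X)$.

**Lemma 8** (Cutting). *Let $X\subseteq D$.*

1. *Let $R'$ be a subregion with domain $D'$ and root $r$. Assume $\mathrm{out}_R(r,X)\subseteq O_{R'}$, and $\mathrm{in}_R(h,X)\subseteq I_h$ at each hole of $R'$. Then every fact of $R'$ holding at $X$ in $R$ holds at $X\cap D'$ in $R'$, and $F_R(X)\cap D'\subseteq F_{R'}(X\cap D')$. If the assumed inclusions are reversed, so are the conclusions.*
2. *If $\mathrm{out}_R(u,F_R^\gamma(X))\subseteq O$ for all $\gamma<\beta$, then $F_R^\beta(X)\cap T_u\subseteq F_{R[u,O]}^\beta(X\cap T_u)$. If $O\subseteq\mathrm{out}_R(u,X)$, the reverse inclusion holds for all $\beta$.*

*Proof.* A play leaves $R'$ only from a fact $(r,{\uparrow}q)$ or $(h,{\downarrow}q)$, and never returns. A winning strategy of Prover in $R$ can be stopped at these facts, which are then axioms of $R'$. In the reverse case, a winning strategy in $R'$ can be continued from them. Item 2 follows by induction on $\beta$. ∎

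**Lemma 9.** *Let $X_0\subseteq\dots\subseteq X_m$. Refuter has one positional strategy that, for each $i$, wins the game for $X_i$ from all of his winning region in that game.*

*Proof.* Take a uniform positional strategy $\tau_i$ for each game. At each position, use $\tau_i$ for the largest $i$ for which the position is winning. This index never decreases along a play, so it stabilises. ∎

### 4.2 Pumping with budgets

Fix a finite set $V$. A *network* is a labelled tree describing a graph whose vertices are among the pairs $(u,v)\in\{0,1\}^*\times V$. The label of $u$ says which vertices at $u$ are *sources* and which are *sinks*. It also lists the edges from vertices at the parent of $u$ to vertices at $u$. Each edge is *light* or *heavy*.

A *schedule* gives, for each depth $d$, an ordinal $s_d$ and a map $\mathrm{dec}_d$ on ordinals, with $\mathrm{dec}_d(0)=0$ and $\mathrm{dec}_d(\beta)<\beta$ otherwise. The *budget* $b(y)$ of a vertex at depth $d$ is defined top-down. It is the maximum of $0$ and of:

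- $s_d$, if $y$ is a source;
- $b(x)$, for each light edge $x\to y$;
- $\mathrm{dec}_d(b(x))$, for each heavy edge $x\to y$.

**Lemma 10.** *From a regular set $L$ of networks one can compute $M$ with the following property. Suppose that in some network of $L$, every path from a source to a sink has more than $M$ heavy edges. Then for every schedule, there is a network in $L$ whose sinks all have budget $0$.*

The proof is in Appendix A. We mostly use the following consequence, proved in Appendix B.

**Lemma 11.** *Let $L$ be a regular set of trees. Let an MSO formula define, for every node $u$, a family of finite subsets of $T_u$, called the objections at $u$. One can compute $M\geq1$ with the following property. If all objections in some tree of $L$ have size at least $M$, then for every $N$ there is a tree of $L$ in which, for all $u$, every objection at $u$ has size at least $|u|+N$.*

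The hypothesis is regular, while the conclusion in general is not.

### 4.3 Certificates as summaries of iterations

An operator is *additive* if it has the form
$$G(X)=Z\cup\{x\mid E(x,y)\text{ for some }y\in X\}$$
for a set $Z$ and a relation $E$. A *$G$-path from $B$* is a sequence $x_1,\dots,x_l$ with $l\geq1$, $x_1\in G(B)$ and $x_{j+1}\in G(\{x_j\})$. For $n\geq1$, every element of $G^n(B)$ ends a $G$-path of length at most $n$. Conversely, a path of length $l$ ends in $G^l(B)$.

**Definition 12.** A *scheme for $\alpha$* consists of a finite alphabet and of MSO formulas. Given a region $R$ and a labelling $\kappa$ of $D$ over this alphabet, the formulas define:

- whether $\kappa$ is *valid*;
- an additive operator $G$, through $Z$ and $E$;
- for each $u\in D$, a family of finite subsets of $D\cap T_u$, the *objections at $u$*.

Two properties are required for every region.

**(S)** If $\kappa$ is valid and each objection at each $u$ has size at least $|u|$, then $F_R^\alpha(X)\subseteq G(X)$ for all $X\subseteq D$.

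**(C)** Let $m,M\geq1$, and let $X_0,\dots,X_m$ satisfy $F_R^\alpha(X_i)\subseteq X_{i+1}$ for $i<m$. Then some valid $\kappa$ has all its objections of size at least $M$ and satisfies $G(X_i)\subseteq X_{i+1}$ for $i<m$.

The alphabet and the formulas must not depend on $m$ or $M$.

**Lemma 13.** *There is a scheme for $1$.*

*Proof.* The labelling encodes a positional strategy $\tau$ of Refuter. It is always valid and has no objections. Consider the plays following $\tau$ that start at a marking rule for $x$. Put $x\in Z$ if one of them ends in an axiom, or is infinite and won by Prover. Let $E(x,y)$ hold if $y=x$ or one of them ends in the node $y$.

If $x\notin G(X)$, then $x\notin X$ and $\tau$ refutes every marking rule for $x$. This proves (S). For (C), take $\tau$ from Lemma 9. If $x\notin X_{i+1}$, then $x\notin X_i$ and $\tau$ wins all these plays in the game for $X_i$. Hence $x\notin G(X_i)$. ∎

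**Theorem 14.** *From a scheme for $\alpha\geq1$ one can compute a scheme for $\alpha\omega$.*

A slow iteration of length $\alpha\omega$ contains infinitely many stretches of length $\alpha M$, each with its own certificate. A stretch during which nothing changes at a node can hand the subtree of that node over to another stretch. The construction records these handovers.

**The labelling.** It describes four things.

1. A family of subregions called *patches*, with each node in at most $4|Q|+1$ of them. A hole of a patch that is also a hole of $R$ keeps its set. A patch $P$ has domain $D_P$, two sets $B_P\subseteq C_P\subseteq D_P$, and a valid labelling $\kappa_P$ of the scheme for $\alpha$, with operator $G_P$. An *entry* is a pair $e=(u,P)$ with $u\in D_P$. We put
$$O_e=\mathrm{out}_P(u,B_P),\qquad I_e=\mathrm{in}_P(u,C_P).$$
2. For each hole $h\in D$ of a patch $P$, an entry $e'$ at $h$, its *delegate*. We require that $\mathrm{out}_P(h,C_P)\subseteq O_{e'}$ and that $I_{e'}$ is included in the set of the hole $h$ of $P$. An entry $(u,P)$ *calls* $e'$ if $h\in T_u$. We require that there is no infinite sequence of calls.
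3. A *selected* premise for each rule that has premises.
4. For some facts $(u,{\downarrow}q)$ with $u\in D$, a *guard*, which is an entry $e$ at $u$ with $q\notin I_e$.

This fits in a finite alphabet: each node has $4|Q|+1$ slots, with pointers to the slots of its children. The labelling is valid if all these requirements hold.

**The operator.** For an entry $e=(u,P)$, let $\mathrm{Forb}(e)$ be the union of $(D_P\cap T_u)\setminus B_P$ and of the sets $\mathrm{Forb}(e')$ for the entries $e'$ that it calls.

The *trunk* $H(x)$ is the least set of facts that contains the node $x$ and satisfies two conditions.

- With a fact, it contains the selected premises of all rules concluding that fact.
- With a fact $(u,{\downarrow}q)$ guarded by $e$, it contains $(u,{\uparrow}q')$ for all $q'\notin O_e$.

Put $x\in Z$ if $H(x)$ contains the conclusion of an axiom, or an unguarded fact $(u,{\downarrow}q)$ with $u\in D$. Let $E(x,y)$ hold if $y\in H(x)$, or if $y\in\mathrm{Forb}(e)$ for the guard $e$ of a fact in $H(x)$.

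**The objections.** For every entry $(u,P)$, the objections at $u$ include those of $\kappa_P$ at $u$. They also include every finite subset of $D_P\cap T_u$ containing a $G_P$-path from $B_P$ that ends outside $C_P$. There are no others.

All these notions are MSO-definable. They use only the given formulas relativised to patches, the sets $\mathrm{in}$ and $\mathrm{out}$, and reachability and well-foundedness in graphs with boundedly many vertices per node.

**Lemma 15** (Entries keep their promise). *Assume the hypothesis of (S). Let $e=(u,P)$ be an entry, let $n<|u|$, and let $X\subseteq D\cap T_u$ be disjoint from $\mathrm{Forb}(e)$. Write $X_e^\beta=F_{R[u,O_e]}^\beta(X)$. Then $\mathrm{in}_R(u,X_e^{\alpha n})\subseteq I_e$.*

*Proof.* Let $J$ be the operator of $P[u,O_e]$, and let $B=B_P\cap T_u$. We first show
$$J^{\alpha n}(B)\subseteq C_P.\tag{1}$$
Let $Y\subseteq D_P\cap T_u$ and $Y'=Y\cup(B_P\setminus T_u)$. Then $\mathrm{out}_P(u,Y')=O_e$. Lemma 8(2) and property (S) for $\kappa_P$ give
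$$J^\alpha(Y)\subseteq F_P^\alpha(Y')\subseteq G_P(Y').$$
By additivity and induction on $j$, every node of $J^{\alpha j}(B)\setminus B$ ends a $G_P$-path from $B_P$ that lies in $T_u$ and has length at most $j$. A violation of (1) would therefore give an objection at $u$ of size at most $n<|u|$. This proves (1).

We now use well-founded induction on calls. For a called entry $e'$ at $h$, let $X_{e'}^\beta$ be the iterates of $X\cap T_h$ in $R[h,O_{e'}]$. We claim that for $\beta\leq\alpha n$,
$$X_e^\beta\cap D_P\subseteq J^\beta(B)\quad\text{and}\quad X_e^\beta\cap T_h\subseteq X_{e'}^\beta\ \text{ for all such }e'.\tag{2}$$
This holds for $\beta=0$ because $X$ avoids $\mathrm{Forb}(e)$, and it passes to limits.

Assume (2) for $\beta$. The lemma for $e'$ gives $\mathrm{in}_R(h,X_e^\beta)\subseteq I_{e'}$, which is included in the set of the hole $h$. So Lemma 8(1) applies to $P[u,O_e]$ inside $R[u,O_e]$. Together with (1), it gives
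$$X_e^{\beta+1}\cap D_P\subseteq J^{\beta+1}(B),\qquad \mathrm{in}_R(u,X_e^\beta)\subseteq\mathrm{in}_P(u,C_P)=I_e,$$
$$\mathrm{out}_{R[u,O_e]}(h,X_e^\beta)\subseteq\mathrm{out}_P(h,C_P)\subseteq O_{e'}.$$
The last line also uses $O_e\subseteq\mathrm{out}_P(u,C_P)$. By Lemma 8(1) again, it implies $X_e^{\beta+1}\cap T_h\subseteq X_{e'}^{\beta+1}$. Thus (2) holds up to $\alpha n$, and the inclusion in $I_e$ at $\beta=\alpha n$ is the statement. ∎

**Lemma 16** (Certificates to slowness). *The construction satisfies (S).*

*Proof.* Write $X^\beta=F_R^\beta(X)$, and suppose $x\in X^{\alpha\omega}\setminus G(X)$. Let $\beta$ be least such that some fact of $H(x)$ holds at $X^\beta$. Then $\beta\leq\alpha n$ for some $n$.

No node $y\in H(x)$ lies in $X^\beta$. Indeed, $y\notin X$ because $E(x,y)$ holds. So $y$ would have entered through a marking rule whose selected premise held at an earlier stage, against the choice of $\beta$.

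Take a fact of $H(x)$ that holds at $X^\beta$. It has a rule whose premises all hold at $X^\beta$. This rule is not an axiom, as $x\notin Z$. Its selected premise is again a fact of $H(x)$ holding at $X^\beta$. Repeating this step gives an infinite play. We thus find $(u,{\downarrow}q)\in H(x)$ holding at $X^\beta$, with $u\in D$ and $|u|>n$.

This fact has a guard $e$, and $X$ avoids $\mathrm{Forb}(e)$. All facts $(u,{\uparrow}q')$ with $q'\notin O_e$ are in $H(x)$, so $\mathrm{out}_R(u,X^\gamma)\subseteq O_e$ for $\gamma<\beta$. Lemmas 8(2) and 15 now give $\mathrm{in}_R(u,X^\beta)\subseteq I_e$. This contradicts $q\notin I_e$. ∎

**Lemma 17** (Slowness to certificates). *The construction satisfies (C).*

*Proof.* Let $F_R^{\alpha\omega}(X_i)\subseteq X_{i+1}$ for $i<m$, and fix $M$. We omit the subscript $R$.

*Windows.* A *window* is a pair $W=(i,n)$ with $i<m$ and $n\in\mathbb N$. Put
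$$B_W=F^{\alpha Mn}(X_i),\qquad C_W=F^{\alpha M}(B_W).$$
If $W$ precedes $W'$ lexicographically, then $C_W\subseteq B_{W'}$.

The *type* of a set $Y$ at $u$ is $(\mathrm{out}(u,Y),\mathrm{in}(u,Y))$. A window is *quiet* at $u$ if $B_W$ and $C_W$ have the same type there, which we then call the type of $W$. Types only grow. So at most $2|Q|$ windows are not quiet at $u$, and the quiet ones have at most $2|Q|+1$ types. For each $i$, almost all windows $(i,n)$ are quiet at $u$ with one common type $\theta_i(u)$.

Call $(i,n)$ *better* than $(i',n')$ if $i>i'$, or if $i=i'$ and $n<n'$. There is no infinite sequence of ever better windows.

*Patches.* We define the *active* windows top-down. The *candidates* at $u\in D$ are:

- the windows active at the parent of $u$, unless $u$ is the root;
- for each $i<m$, one window $(i,n)$ that is quiet at $u$ with type $\theta_i(u)$.

The active windows at $u$ are the candidates that are not quiet, together with the best quiet candidate of each type that occurs. There are at most $4|Q|+1$ of them.

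For each window $W$, every connected component of the nodes where $W$ is active is the domain of a patch $P$. The window is quiet at the root $r$ of $P$, since it was not inherited there. At a hole $h\in D$ of $P$ it was a discarded candidate. So it is quiet at $h$, and a better window of the same type is active at $h$. The entry of that window at $h$ is the delegate. Calls lead to better windows and are therefore well founded.

Give $P$ the boundary sets $\mathrm{out}(r,B_W)$ and $\mathrm{in}(h,B_W)$. Let $B_P$ and $C_P$ be the restrictions of $B_W$ and $C_W$. Every $Y$ between $B_W$ and $C_W$ produces exactly these boundary sets. By Lemma 8(1), the facts of $P$ holding at $Y\cap D_P$ are those holding at $Y$ in $R$, and $F_P(Y\cap D_P)=F(Y)\cap D_P$. In particular, $(O_e,I_e)$ is the type of $W$ at every entry $e$ where $W$ is quiet. The requirements on delegates follow.

The sets $Y_j=F^{\alpha j}(B_W)\cap D_P$, for $0\leq j\leq M$, satisfy $F_P^\alpha(Y_j)=Y_{j+1}$. Choose $\kappa_P$ by property (C) for $\alpha$. Its objections have size at least $M$, and $G_P^j(B_P)\subseteq C_P$ for all $j\leq M$. So a $G_P$-path from $B_P$ ending outside $C_P$ has length greater than $M$. A shortest such path inside a given set has no repetition. Hence the new objections also have size at least $M$.

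*The trunk.* A fact is *late for $i$* if it holds at none of the sets $F^{\alpha n}(X_i)$, $n\in\mathbb N$. It is then late for every smaller index. Its *level* is the largest such $i<m$, or $-1$ if there is none.

Every rule concluding a fact late for $i$ has a premise late for $i$. Otherwise its finitely many premises would hold at one set $F^{\alpha n}(X_i)$, and its conclusion would hold at the next. In particular, such a rule is not an axiom. In each rule we select a premise of maximal level.

Let $(u,{\downarrow}q)$ have level $i\geq0$, with $u\in D$. Its guard $e$ is the entry of the active quiet window of type $\theta_i(u)$. Then $q\notin I_e$, and all facts $(u,{\uparrow}q')$ with $q'\notin O_e$ are late for $i$. The window of $e$ has first component at least $i$. The same holds for every window reached from it by calls.

Now let $x\notin X_{i+1}$. Then $x$ is late for $i$, and so is every fact of $H(x)$. Hence $x\notin Z$, and no node of $H(x)$ is in $X_i$. Every patch $P$ contributing to $\mathrm{Forb}(e)$, for a guard $e$ used in $H(x)$, satisfies $X_i\cap D_P\subseteq B_P$. So these sets avoid $X_i$ too, and $x\notin G(X_i)$. ∎

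This completes the proof of Theorem 14. With Lemma 13, it gives a scheme for every $\omega^k$.

### 4.4 Using certificates to decide StageSat

*Proof of Theorem 4.* By monotonicity, $F^{\beta+\gamma}(X)\subseteq Y$ iff some $X'$ satisfies $F^\beta(X)\subseteq X'$ and $F^\gamma(X')\subseteq Y$. After adding variables, we may assume that each $\alpha_j$ is a power of $\omega$.

Let $L$ be the regular set of trees carrying sets that satisfy $\chi$ and, for each $j$, a valid labelling of the scheme for $F_j$ and $\alpha_j$ with $G_j(X_j)\subseteq Y_j$. Take the union of the $r$ families of objections, and compute $M$ by Lemma 11.

We claim that the instance is positive iff some tree of $L$ has all its objections of size at least $M$. If the instance is positive, (C) provides such a tree. Conversely, Lemma 11 turns such a tree into one where (S) applies to all $r$ labellings. The condition is regular, hence decidable.

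For the second statement, use the scheme for $\omega^k$ in the last constraint, and drop the requirement $G_r(X_r)\subseteq Y_r$. Instead, add as objections at the root all finite sets containing a $G_r$-path from $X_r$ that ends outside $Y_r$. Compute $M$ for this new family and apply the same test.

If the instance is positive for $n=M$, then (C), applied to the sets $F_r^{\omega^kj}(X_r)$ for $j\leq M$, shows that the test succeeds. If the test succeeds and $n\geq1$, then Lemma 11 with $N=n+1$ gives a tree on which the other constraints hold and
$$F_r^{\omega^kn}(X_r)\subseteq G_r^n(X_r)\subseteq Y_r.\qquad∎$$

## 5 Computing closure ordinals

### 5.1 The algorithm

Let $L$ be a regular set of pairs $(t,x)$ in which $x$ belongs to the least fixed point on $t$. Let $\mathrm{time}(\varphi,L)$ be the least $\alpha$ such that $x\in F^\alpha(\emptyset)$ for all these pairs. Trees are countable, so this is at most $\omega_1$. The next lemma makes the algorithm halt, and is proved in Appendix C.

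**Lemma 18.** *One can compute $k$ such that $\mathrm{time}(\varphi,L)>\omega^k$ implies $\mathrm{time}(\varphi,L)=\omega_1$.*

**Theorem 19.** *The ordinal $\mathrm{time}(\varphi,L)$ is computable.*

*Proof.* Call it $\sigma$. We have $\sigma>\alpha$ iff some $(t,x)\in L$ admits a set $Y$ with $F^\alpha(\emptyset)\subseteq Y$ and $x\notin Y$. For $\alpha<\omega^\omega$ this is an instance of StageSat.

One can also decide $\sigma\geq\alpha$. This is immediate for $0$ and for successors. For $\alpha=\gamma+\omega^{j+1}$, it says that $\sigma>\gamma+\omega^jn$ for all $n$, and the second part of Theorem 4 applies.

Compute $k$ by Lemma 18. If $\sigma>\omega^k$, return $\omega_1$. Otherwise enumerate Cantor normal forms $\alpha$ until $\sigma\geq\alpha$ holds and $\sigma>\alpha$ fails. ∎

Theorem 1 is the case where $x$ ranges over the whole least fixed point.

### 5.2 Consequences

An induction on a structure that is MSO-interpreted in a tree, with nodes as elements, translates into an induction on the tree with the same stages. Countable structures of tree-width at most $k$ have such an interpretation (see [3]). Theorem 1 therefore holds for every MSO-definable class of them. Padding each node also allows inductions on pairs made of a node and an element of a fixed finite set.

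**Corollary 20.** *Given a two-way $\mu$-calculus formula $\varphi(X)$, positive in $X$, one can decide whether a countable ordinal bounds its closure ordinals on all Kripke structures, and if so compute the least bound. In particular, constructivity is decidable.*

*Proof.* Let $\alpha$ be countable, and suppose that a state $s$ of some structure enters at stage $\alpha+1$. For each $\beta\leq\alpha$, fix positional winning strategies for both players in the evaluation game of $\varphi$, with $X$ interpreted as stage $\beta$.

Close $\{s\}$ under the choices of these countably many strategies. The induced substructure is countable, and the strategies remain winning in it. By induction, its stages up to $\alpha+1$ are the restrictions of the original ones.

Unravel this substructure from $s$ along edges in both directions. This preserves the stages and gives a countably branching tree with oriented edges. Such trees are MSO-interpreted in binary trees by the first-child, next-sibling encoding, and $\varphi$ translates into MSO. So some structure needs more than $\alpha$ rounds iff some encoded tree does. Apply Theorem 1. ∎

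For a well-founded set $X$ of nodes, $\mathrm{rank}(X)$ is the number of rounds needed to empty $X$ by repeatedly deleting the elements that have no strict descendant in it. For a regular relation $\Gamma$ between trees and well-founded sets, [13] defines
$$\mathrm{rank}(\Gamma)=\sup_t\ \min\{\mathrm{rank}(X)\mid(t,X)\in\Gamma\},$$
where $t$ ranges over the trees that have a witness.

**Corollary 21.** *The ordinal $\mathrm{rank}(\Gamma)$ is computable.*

*Proof.* Take an automaton for $\Gamma$ with initial state $q_I$. Let $\rho(u,q)$ be the least rank of a well-founded set accepted from $q$ on the subtree at $u$.

Define an induction on pairs. It adds $(u,q)$ if some accepting run from $q$ at $u$, on some set $X$, has the following property: both children of every topmost element of $X$, paired with their states, are already present.

A set has rank at most $\beta$ iff its parts below the children of its topmost elements have rank less than $\beta$. Runs can be replaced independently below these children. By induction, stage $\beta$ is therefore $\{(u,q)\mid\rho(u,q)<\beta\}$.

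Theorem 19 computes the least $\sigma$ exceeding all values $\rho(\varepsilon,q_I)$. The rank is the predecessor of $\sigma$ if there is one, and $\sigma$ otherwise. ∎

## 6 The winning region of a population game

An *$\omega B$-automaton* is a nondeterministic automaton on infinite words with counters that can be incremented and reset. A run is accepting if every counter is bounded and is reset infinitely often. We use the following effective results of Bojańczyk and Colcombet [5]. The $\omega B$-regular languages are exactly the complements of the $\omega S$-regular ones. Both classes contain the $\omega$-regular languages and are closed under intersection and projection. Emptiness of the intersection of an $\omega B$-regular and an $\omega S$-regular language is decidable.

### 6.1 Tables and frontiers

Fix a population game, whose set of states we now call $Q$. A playable move stays playable. Hence a word is winning iff each of its $0$s can be turned into $1$ by finitely many moves.

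We use a third letter $!$ for a $0$ that has to be won. A *table* for a word $z$ over $\{0,1,!\}$ is a nonempty finite sequence of paths of length $|z|$, its *rows*, subject to two conditions.

- In a column with letter $0$ or $!$, the first label other than −, if there is one, is ✓.
- In a column with letter $!$, there is such a label.

A table is *initial* if all its rows start in the initial state. Inserting a copy of a row anywhere after that row preserves both conditions.

Write $\langle s\rangle$ for a sequence $s$ with its repetitions deleted. For finite $z$, the *trace* of a table lists the pairs of endpoints of its rows, and its *frontier* is $\langle\text{trace}\rangle$. Following [2], write $f*g\to h$ if some sequence of triples $(x_i,y_i,z_i)$ satisfies
$$f=\langle(x_i,y_i)_i\rangle,\qquad g=\langle(y_i,z_i)_i\rangle,\qquad h=\langle(x_i,z_i)_i\rangle.$$
Lifted to sets of frontiers, this product is associative [2, Lemma 13]. A frontier is *diagonal* if all its pairs have the form $(x,x)$.

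**Lemma 22.** *There is a constant $c$ such that the following hold for all $k$.*

1. *If $z$ and $z'$ have tables with at most $k$ rows and frontiers $f$ and $g$, and $f*g\to h$, then $zz'$ has a table with frontier $h$ and at most $ck$ rows.*
2. *If $z_1,\dots,z_l$ have tables with at most $k$ rows and the same diagonal frontier $d$, then $z_1\cdots z_l$ has a table with frontier $d$ and at most $ck$ rows.*

*Proof.* For a sequence $\tau=\tau_1\cdots\tau_r$ without repetition, put
$$\tau^{(k)}=\tau_1(\tau_1)^k\ \tau_2(\tau_1\tau_2)^k\cdots\tau_r(\tau_1\cdots\tau_r)^k.$$
For item 1, let $\tau$ be a sequence of triples without repetition witnessing $f*g\to h$. In the left projection of $\tau^{(k)}$, the first appearance of each pair is followed, before any new pair, by $k$ listings of all the pairs seen so far. So the trace of the table for $z$ extends to this projection by inserting copies of earlier entries. The same holds on the right for $z'$. Duplicate rows accordingly and concatenate them.

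For item 2, extend all the traces to $d^{(k)}$ and concatenate. ∎

For an idempotent set $E$ of frontiers, let $\Delta_E$ be the set of its diagonal elements, and put $E^\sharp=E\,\Delta_E\,E$.

**Lemma 23.** *Sets of frontiers, ordered by inclusion, form a stabilisation semigroup. That is, the product and $\sharp$ are monotone, $E^\sharp$ is idempotent, $(E^\sharp)^\sharp=E^\sharp\subseteq E$, and $(AB)^\sharp=A(BA)^\sharp B$ whenever $AB$ and $BA$ are idempotent.*

*Proof.* Monotonicity is clear. A diagonal $d$ satisfies $d*d\to d$, so $\Delta_E\subseteq\Delta_E\Delta_E$ and $\Delta_E\subseteq E^\sharp\subseteq E$. These inclusions give all the claims except the last.

Let $d\in\Delta_{AB}$ be witnessed by triples $(x_i,y_i,x_i)$. Then $d'=\langle(y_i,y_i)_i\rangle$ lies in $\Delta_{BA}$, and $d\in A\{d'\}B$. Hence $(AB)^\sharp\subseteq A(BA)^\sharp B$. By symmetry, $A(BA)^\sharp B\subseteq AB(AB)^\sharp AB=(AB)^\sharp$. ∎

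### 6.2 Proof of Theorem 2

An *$n$-computation* over a word of semigroup elements is an ordered tree with a value at each node, whose leaves spell the word. An internal node is of one of two kinds.

- It has two children, and its value is their product.
- It has $l\geq2$ children with the same idempotent value $E$. Its value is $E$ if $l\leq n$, and $E^\sharp$ if $l>n$.

By Colcombet's theorem [7], over a finite stabilisation semigroup $\mathcal S$, every nonempty word has an $n$-computation of height at most $3|\mathcal S|$, for every $n$.

Map each of the letters $0,1,!$ to the set of frontiers of its tables. Let $\mathcal C$ be a counter automaton on finite words that guesses a computation of height at most $3|\mathcal S|$ from left to right. It stores the current branch in its state. At an idempotent node with value $E$, it counts the children, using one counter per level. At a node with value $E^\sharp$, it may instead just check that there are at least three children. It accepts if the value of the root contains a frontier whose pairs all start in the initial state.

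*An initial table with $k$ rows gives an accepting run with counters at most $n=|Q|^k+2$.* Take an $n$-computation. We show by induction that the value of each node contains the frontier of the table restricted to the factor of that node. Only the case of more than $n$ children needs an argument. There, two inner cuts carry the same column of $k$ states. The frontier between them is diagonal. It belongs to $E$, as do the frontiers before and after it. So the whole frontier belongs to $E^\sharp$.

*An accepting run with counters at most $n$ gives an initial table whose size is bounded in terms of $n$.* We show by induction on the height that each frontier in the value of a node is realised by a table of bounded size. At a leaf, delete repeated rows. At a binary or counted node, apply Lemma 22(1) at most $n+1$ times. At any other node, apply Lemma 22(2) to all children but the first and the last, and then Lemma 22(1) twice.

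Remove the states of $\mathcal C$ from which acceptance is unreachable. By König's lemma, an infinite word has an initial table iff its prefixes have initial tables of bounded size. This is equivalent to $\mathcal C$ having an infinite run with bounded counters. One direction is König's lemma again. For the other, each prefix of such a run extends to an accepting run in boundedly many steps, and tables restrict to prefixes.

A bounded counter that is reset finitely often is eventually constant, which an automaton can guess. So the set $K$ of infinite words having an initial table is $\omega B$-regular.

A word is losing iff replacing one of its $0$s by $!$ gives a word outside $K$. The losing words thus form a projection of an $\omega S$-regular language, and the winning region is effectively $\omega B$-regular. Inclusion between two winning regions is then decidable.

Finally, drop boundedness from the acceptance condition of an $\omega B$-automaton for the winning region. This gives an $\omega$-regular superset. It has the same ultimately periodic words, because an ultimately periodic run with infinitely many resets of each counter is bounded. An $\omega$-regular language is determined by its ultimately periodic words. So the region is $\omega$-regular iff it contains this superset, which is decidable. ∎

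## 7 Conclusion and discussion

The exact number of rounds of a monadic induction over a regular set of infinite trees is computable, and so is the winning region of a population game.

No elementary algorithm exists for the first problem, since MSO satisfiability reduces to it. We have not determined the complexity when the input is given by automata. Two extensions are left open. StageSat allows only constraints $F^\alpha(X)\subseteq Y$, and we do not treat their combination with constraints $Y\subseteq F^\alpha(X)$. Also, Theorem 2 concerns words. We do not know whether the game with one move per round remains decidable over regular sets of infinite trees.

## A Proof of Lemma 10

Fix a parity automaton for $L$. Builder and Checker play on positions $(p,U)$, where $p$ is a state and $U\subseteq V$ is a set of *live* vertices. They start from the initial state and $U=\emptyset$. A round has three steps.

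1. Builder picks a transition from $p$, and with it a label.
2. Checker picks a new live set $U'$ and a *reason* for each $v\in U'$. A reason is either that $v$ is a source, or an edge of the label from $U$ to $v$.
3. Checker picks a direction, which determines the next state.

Checker wins at once if Builder has no transition or if $U'$ contains a sink. Builder wins an infinite play if the states satisfy the parity condition, or if the reasons contain an infinite path with infinitely many heavy edges. This objective is $\omega$-regular, so we can solve the game.

*Suppose Builder wins.* Put $M=0$ and fix a schedule. Let Checker compute the budgets, declare live the vertices of positive budget, and give reasons that attain the maxima. Playing Builder's strategy against all sequences of directions produces a network and a run on it.

Along a path of reasons, budgets never increase, and they strictly decrease at heavy edges. So no such path has infinitely many heavy edges, and the run is accepting. No sink is live, so all sinks have budget $0$.

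*Suppose Checker wins*, with a finite-memory strategy. Let $M-1$ be the number of triples made of a position, a memory state and an element of $V$.

In a play following this strategy, no finite path of reasons has more than $M$ heavy edges. Otherwise two of these edges, both before the last round of the path, would lead to the same triple. Builder could repeat the rounds between them forever. This would create an infinite path of reasons with infinitely many heavy edges, and he would win.

Now assume that the hypothesis of the lemma holds. Let Builder play the given network together with an accepting run. Every live vertex ends a path of reasons that starts at a source, so no sink ever becomes live. Builder then wins by the parity condition, a contradiction. So the hypothesis fails in this case, and the lemma holds. ∎

## B Proof of Lemma 11

The *type* of a set $S\subseteq T_u$ is the MSO theory of the subtree at $u$ together with $S$, up to a sufficiently large quantifier rank. We use the standard properties of these types.

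- There are finitely many, and each is MSO-definable.
- The type at $u$ is determined by the letter of $u$, the bit $[u\in S]$ and the types at the children.
- For a fixed tree and node $u$, the type of a finite $S\subseteq T_u$ determines whether $S$ is empty and whether it is an objection at $u$.

Only types realised by finite sets are considered. A *splitting* of $(u,\theta)$ is a triple $(m,\theta_0,\theta_1)$ that composes to $\theta$, with $\theta_i$ realised at $ui$.

Let $L'$ consist of the following networks, on the trees of $L$ that have no empty objection.

- The vertices are the pairs $(u,\theta)$ where $\theta$ is the type of a nonempty finite subset of $T_u$.
- The sources are the types of objections at $u$. The sinks are the types of $\{u\}$.
- Each splitting with a nonempty $\theta_0$ or $\theta_1$ gives an edge to one vertex $(ui,\theta_i)$ with $\theta_i$ nonempty. This edge is heavy if $m=1$ or $\theta_{1-i}$ is nonempty, and light otherwise.

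The set $L'$ is regular. Let $M'$ be given by Lemma 10, and put $M=2^{M'+1}$.

Take a tree of $L$ whose objections all have size at least $M$. Let $\mu(u,\theta)$ be the least size of a set of type $\theta$ at $u$. Direct the edge of each splitting to a child with the larger value of $\mu$.

On a light edge $x\to y$ we have $\mu(x)\leq\mu(y)$, and on a heavy edge $\mu(x)\leq2\mu(y)+1$. Sinks have $\mu=1$ and sources have $\mu\geq M$. So every path from a source to a sink has more than $M'$ heavy edges.

Apply Lemma 10 with $s_d=d+N$ and $\mathrm{dec}_d(n+1)=n$. All budgets are finite. In the resulting network, every nonempty finite $S\subseteq T_u$ of type $\theta$ satisfies $|S|>b(u,\theta)$. We show this by induction on the height of $S$ below $u$.

If $S=\{u\}$, the vertex is a sink and has budget $0$. Otherwise, follow the edge given by the splitting of $S$, and restrict $S$ to that child. A light edge does not lower the budget. A heavy edge lowers it by at most one, and the restriction then loses at least one element.

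An objection at $u$ has the type of a source, so its size exceeds $|u|+N$. ∎

## C Proof of Lemma 18

Make the node $x$ part of the labelling. Add non-initial states to the automaton of Section 4.1, including a state $q_*$ such that $q_*\in\mathrm{in}(\varepsilon,X)$ iff $x\in X$. This does not change $F$.

Let $Z^\beta(u,O)$ be the $\beta$-th iterate of $\emptyset$ in the region $t[u,O]$. We consider two kinds of statements:

- $A_\beta(u,O,I)$: for all $\gamma<\beta$, $\ \mathrm{in}(u,Z^\gamma(u,O))\subseteq I$.
- $B_\beta(u,O,q)$: $\ q\notin\mathrm{in}(u,Z^\beta(u,O))$.

A *profile* at $u$ is a set $\Phi$ of facts that is closed under the rules located at $u$. It may contain the node $u$ and facts with an arrow at $u$, $u0$ and $u1$. Write $O,I$ for its $\uparrow$-states and $\downarrow$-states at $u$, and $O_i,I_i$ for those at $ui$.

**Claim.** *If $A_\beta(ui,O_i,I_i)$ holds for $i=0,1$, then $A_\beta(u,O,I)$ holds, and for all $\gamma\leq\beta$,*
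$$Z^\gamma(u,O)\subseteq(\Phi\cap\{u\})\cup Z^\gamma(u0,O_0)\cup Z^\gamma(u1,O_1).$$

Indeed, suppose the inclusion holds at some $\gamma<\beta$. Then every premise of a rule located at $u$ that holds at $Z^\gamma(u,O)$ belongs to $\Phi$. So do the conclusions of the rules whose premises all hold. This gives the bound $I$ at $\gamma$ and, by Lemma 8, the inclusion at $\gamma+1$. The cases of $0$ and of limits are immediate.

**The networks.** The vertices are the *$A$-vertices* $(u,O,I)$ and the *$B$-vertices* $(u,O,q)$. Let $L'$ be the regular set of networks on members of $L$ that satisfy the following conditions.

- The only source is $(\varepsilon,Q_0,q_*)$. Sinks have no outgoing edge.
- Every vertex other than a sink is assigned a profile $\Phi$ with its set $O$, and has light edges to $(u0,O_0,I_0)$ and $(u1,O_1,I_1)$.
- For an $A$-vertex, the profile also has its set $I$, and there are heavy edges to $(ui,O_i,q)$ for all $q\notin I_i$.
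- For a $B$-vertex, call an ordinary transition $(q,a,m,q_0,q_1)$ at $u$ *allowed* if $m=0$ or $u\in\Phi$. Each allowed transition gives a light edge to $(u0,O_0,q_0)$ or to $(u1,O_1,q_1)$.
- Every infinite path of $B$-vertices violates the parity condition.

Take $M$ from Lemma 10 and put $k=M+1$.

**From a slow tree to a network.** Suppose $(t,x)\in L$ and $x\notin F^{\omega^k}(\emptyset)$. The *level* of a vertex is the largest $j\leq k$ such that its statement holds for $\beta=\omega^j$. Vertices of level $0$, or with no level, are sinks. The source has level $k$.

For $j\geq1$, let $\Phi_j(u,O)$ consist of the facts eligible for a profile at $u$ that hold in $t[u,O]$ at some stage below $\omega^j$. This is a profile, and all its facts hold at one stage $\gamma_0<\omega^j$. By Lemma 8(2), for $\gamma\leq\omega^j$,
$$Z^\gamma(u,O)\cap T_{ui}\ \subseteq\ Z^\gamma(ui,O_i)\ \subseteq\ Z^{\gamma_0+\gamma}(u,O).$$
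Now $\gamma<\omega^j$ implies $\gamma_0+\gamma<\omega^j$. Hence $A_{\omega^j}(ui,O_i,I_i)$ holds, and
$$Z^{\omega^j}(u,O)=(\Phi_j(u,O)\cap\{u\})\cup Z^{\omega^j}(u0,O_0)\cup Z^{\omega^j}(u1,O_1).\tag{3}$$

An $A$-vertex of level $j$ receives $\Phi_j(u,O)$, enlarged with the facts $(u,{\downarrow}q)$ for $q\in I$. This is still a profile, since these facts are not premises of rules located at $u$. The targets of its heavy edges have level at least $j-1$.

A $B$-vertex of level $j$ receives $\Phi_j(u,O)$. Consider the parity game on all $B$-vertices in which Prover picks a transition allowed by $\Phi_j$ and Refuter picks a child. By (3), Refuter wins exactly from the vertices satisfying $B_{\omega^j}$. Fix a uniform positional winning strategy $\tau_j$, and use it to choose the edges of the $B$-vertices of level $j$.

Light edges never lower the level. So an infinite path of $B$-vertices eventually follows one $\tau_j$, and violates the parity condition. The network is therefore in $L'$. Heavy edges lower the level by at most one, so a path from the source to a sink has at least $k>M$ of them.

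**From networks to slower trees.** Let $\alpha$ be countable. Choose finite sets $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ that contain $0$ and exhaust the ordinals up to $1+\alpha$. Put $s_d=1+\alpha$. For $\beta>0$, let $\mathrm{dec}_d(\beta)$ be the largest element of $\Gamma_d$ below $\beta$. Lemma 10 gives a network in $L'$ whose sinks have budget $0$.

We show by induction on $\beta\leq\alpha$ that every vertex of budget at least $1+\beta$ satisfies its statement for $\beta$.

Take first an $A$-vertex at $u$, and let $\gamma<\beta$. Choose $d>|u|$ with $1+\gamma\in\Gamma_d$, and follow the light edges down to depth $d$. Budgets do not decrease, so no sink is met. For each vertex $(v,O',I')$ reached at depth $d$, the vertices $(v,O',q)$ with $q\notin I'$ have budget at least $1+\gamma$. The induction hypothesis gives $A_{\gamma+1}(v,O',I')$. The Claim carries $A_{\gamma+1}$ back up to $u$. As $\gamma<\beta$ was arbitrary, $A_\beta$ holds.

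Take next a $B$-vertex $(u,O,q)$, and suppose that Prover wins from $(u,{\downarrow}q)$ at $Y=Z^\beta(u,O)$. Let Refuter answer along the edges of the network. At each vertex $(v,O',q')$ reached, the $A$-successors satisfy $A_\beta$, by the previous paragraph. The Claim then maintains $Y\cap T_v\subseteq Z^\beta(v,O')$, and shows that $v\in Y$ only if $v$ is in the profile. So each transition chosen by Prover's winning strategy is allowed, and Refuter always has an edge to follow. The resulting infinite play violates the parity condition, a contradiction.

For the source this yields $x\notin F^\alpha(\emptyset)$. Since $\alpha$ was an arbitrary countable ordinal, $\mathrm{time}(\varphi,L)=\omega_1$. ∎
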